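# The minimax linear rate for split feasibility and regular split common fixed point problems with a Gaussian or Haar matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best linear rate for split feasibility problems with a planted solution and a random $m\times n$ matrix, counting products with the matrix and its transpose. The two closed convex sets are arbitrary, and $\delta_1,\delta_2$ are the statistical dimensions of their tangent cones at the solution. Assume that $m$ is comparable to $n$ and that $(\delta_1+\delta_2)/m$ stays below a constant less than one. We give two algorithms whose rates are arbitrarily close to
$$\sqrt{\frac{\delta_1(n-m+\delta_2)}{(n-\delta_1)(m-\delta_2)}}\quad\text{for random orthonormal rows},\qquad \sqrt{\frac{\delta_1}{m-\delta_2}}\quad\text{for Gaussian entries}.$$
The bounds hold with high probability for a number of iterations proportional to $m$. When the sets are subspaces of large dimension, no randomized algorithm has a better rate in this range. Our algorithms use neither $\delta_1,\delta_2$ nor the operator norm. They also apply when the sets are given by demicontractive operators with a known linear error bound.

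*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 60B20, 68Q17, 90C25.

*Keywords.* Split common fixed point; momentum; statistical dimension; optimal rate; signal processing.

## 1. Introduction

Given closed convex sets $C\subset\mathbb R^n$, $Q\subset\mathbb R^m$ and an $m\times n$ matrix $A$, the split feasibility problem asks for a point of
$$\Omega=\{x\in C: Ax\in Q\}.$$
Byrne's CQ algorithm [6] finds one by iterating
$$x_{k+1}=P_C\big(x_k-\gamma A^*(I-P_Q)Ax_k\big),\qquad 0<\gamma<2/\|A\|^2 .$$
In the split common fixed point problem of Censor and Segal [8], the sets are given as $C=\operatorname{Fix}(S)$ and $Q=\operatorname{Fix}(T)$. For demicontractive $S$ and $T$, Moudafi [20] used the scheme
$$y_k=x_k-\gamma A^*(I-T)Ax_k,\qquad x_{k+1}=y_k-\lambda(I-S)y_k. \tag{1}$$
Step sizes that avoid $\|A\|$ were developed in [9, 27, 28], and a strongly convergent version in [4].

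Thong, Dung, Tham and Duong [26] added momentum to such methods in order to improve the rate of convergence. They proved strong convergence, and observed a gain in speed when recovering a sparse signal from an orthonormalized Gaussian matrix. Their experiment leads to the following question.

*When $A$ is random, what is the best possible rate, and which step sizes and momentum attain it?*

Let $\delta_1,\delta_2$ be the statistical dimensions of the tangent cones of $C$ and $Q$ at a planted solution. The transition to unique recovery occurs at $m\approx\delta_1+\delta_2$; see [1, 15]. We show that the answer to the question is $\rho_H(\delta_1,\delta_2)$ for random orthonormal rows and $\rho_G(\delta_1,\delta_2)$ for Gaussian entries, where
$$\rho_H(a,b)=\sqrt{\frac{a(n-m+b)}{(n-a)(m-b)}},\qquad \rho_G(a,b)=\sqrt{\frac{a}{m-b}}. \tag{2}$$

The closest earlier rates concern Gaussian $A$ and a single point $Q$, so that $\delta_2=0$. For projected gradient descent, Oymak, Recht and Soltanolkotabi [22] obtained a factor of about $(6.85\,\delta_1/m)^{1/2}$, and a tuned factor for $m>4\delta_1$. Closer to the transition their factor is about $1-0.3(\sqrt m-\sqrt{\delta_1})^2/(m+n)$. Berthier, Montanari and Nguyen [3] obtained $(\delta_1/m)^{1/2}$ for approximate message passing (AMP) [12], with the number of iterations fixed as the dimension tends to infinity.

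Up to the choice of coefficients, our fast steps are the vector and generalized forms of AMP [18, 23, 24] with projections as denoisers. The numbers (2) are what their state evolution suggests. The difficulty is to keep this rate while the error becomes exponentially small. The finite-sample theory in [25] covers $o(\log n/\log\log n)$ iterations, and the much longer horizons in [17] concern particular coordinatewise denoisers. Other related work includes optimal relaxation for two subspaces [13], optimality of AMP for a fixed number of steps [7], and matrix–vector lower bounds for linear systems [11].

Our results are as follows.

1. For $m$ comparable to $n$ and $\delta_1+\delta_2\le(1-6\varepsilon)m$, two algorithms attain the rates (2) up to $2\varepsilon$, with high probability, for a number of iterations proportional to $m$ (Theorem 3.7). The sets may be the fixed point sets of any demicontractive operators with a known linear error bound. Metric projections always qualify.
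2. When both sets are cones with apex at the solution, constant parameters suffice (Corollary 3.8). For orthonormal rows one uses (1) with $\gamma=n/(m-\delta_2)$ and $\lambda=n/(n-\delta_1)$. This $\gamma$ can be far above $2/\|A\|^2$. For Gaussian entries one uses the CQ algorithm with momentum $\rho_G^2$ in the residual.
3. For subspaces of large dimension, no randomized adaptive algorithm improves the rates (2) with a number of products up to a small multiple of the dimensions (Theorem 4.1). Thus the rates are optimal in the worst case over sets with given $\delta_1,\delta_2$.

The upper bound rests on two observations. First, if $J$ is nonexpansive and $P_EJb=\mu b$ for all $b$ in a subspace $E$, then
$$\|P_E(Jw-\mu w)\|\le\sqrt{1-\mu^2}\,\|P_{E^\perp}w\|\quad\text{for every }w.$$
This makes the deviation from state evolution contract at the same rate as the error itself. Second, a convex set acts on a random subspace like a cone at all but a bounded number of scales.

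Section 2 contains the tools. Section 3 gives the algorithms and their rates, and Section 4 the lower bound. Section 5 treats signal recovery.

## 2. Preliminaries

We write $d(x,K)$ for the distance to $K$ and $P_K$ for the metric projection. For closed convex $K$, the maps $P_K$ and $I-P_K$ are firmly nonexpansive, $2P_K-I$ is nonexpansive, and $\nabla\frac12d(\cdot,K)^2=I-P_K$.

**Definition 2.1.** Let $\beta\in[0,1)$ and $\kappa\geq1$. An operator $S$ with a fixed point is *$\beta$-demicontractive* if
$$\langle x-Sx,x-z\rangle\ge\tfrac{1-\beta}{2}\|x-Sx\|^2\quad\text{for all }x\text{ and all }z\in\operatorname{Fix}(S). \tag{3}$$
It is *$\kappa$-regular* if $d(x,\operatorname{Fix}(S))\le\kappa\|x-Sx\|$ for all $x$.

The set $\operatorname{Fix}(S)$ is the intersection of the half-spaces (3), so it is closed and convex. Also $\|x-Sx\|\le\frac2{1-\beta}d(x,\operatorname{Fix}(S))$. Projections have both properties with $\beta=0$ and $\kappa=1$.

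**Lemma 2.2.** *Let $S$ be $\beta$-demicontractive and $\kappa$-regular, and let $C=\operatorname{Fix}(S)$. Then $P_Cq$ can be computed within $\eta>0$ by a number of evaluations of $S$ bounded in terms of $\beta$, $\kappa$ and an upper bound for $d(q,C)/\eta$.*

*Proof.* We use Haugazeau's method [16]. Put $z_0=q$ and $r_i=\|z_i-Sz_i\|$. Let $z_{i+1}$ be the projection of $q$ onto
$$\{z:\langle q-z_i,z-z_i\rangle\le0\}\cap\{z:\langle z_i-Sz_i,z_i-z\rangle\ge\tfrac{1-\beta}2r_i^2\}.$$
By induction both sets contain $C$. Hence
$$d(q,C)^2\ge\|z_{i+1}-q\|^2\ge\|z_i-q\|^2+\tfrac{(1-\beta)^2}4r_i^2,$$
so $\sum r_i^2\le4d(q,C)^2/(1-\beta)^2$. Moreover,
$$\|z_i-P_Cq\|^2\le d(q,C)^2-\|z_i-q\|^2\le\kappa r_i\big(2\|z_i-q\|+\kappa r_i\big).$$
Stop when the last expression is at most $\eta^2$. □

In the rest of this section, $K\subset\mathbb R^n$ is a deterministic closed convex set containing $0$, and $g$ is a standard Gaussian vector.

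**Definition 2.3.** The *dimension of $K$ at scale $t>0$* is
$$\delta_K(t)=n-\mathbb E\,d(g,K/t)^2 .$$
A subspace $E$ is *$\tau$-typical for $K$* if every nonzero $b\in E$ satisfies
$$\Big|\frac{d(b,K)^2}{\|b\|^2}-1+\frac{\delta_K(\|b\|/\sqrt n)}{n}\Big|\le\tau .$$

The function $\delta_K$ is continuous and nonincreasing, with values in $[0,n]$. Its limit $\delta_K(0)$ is the statistical dimension [1] of the tangent cone of $K$ at $0$. It is constant for a cone and equals $\dim K$ for a subspace. Similar quantities occur in denoising [21].

We use the following known facts.

**Lemma 2.4.**

(i) ([10]) *A 1-Lipschitz function of $g$ has variance at most $1$, and deviates from its mean by more than $r$ with probability at most $2e^{-r^2/2}$. For an $n\times N$ standard Gaussian matrix with $N\le n$, the means of the extreme singular values lie in $[\sqrt n-\sqrt N,\sqrt n+\sqrt N]$.*

(ii) ([2, 5]) *Let $A$ have independent centered Gaussian entries of equal variance. Suppose that adaptively chosen products have revealed $A$ on a subspace $V$ and $A^*$ on a subspace $U$. Given the answers, $P_{U^\perp}AP_{V^\perp}$ is distributed as the same block of an independent copy of $A$.*

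(iii) ([24]) *Let $\Theta$ be a Haar orthogonal matrix. Suppose that adaptively chosen products with $\Theta$ and $\Theta^*$ have revealed $\Theta$ on a subspace $X$. Given the answers, $\Theta|_{X^\perp}$ is a uniformly distributed isometry onto $(\Theta X)^\perp$.*

**Lemma 2.5.** *Let $\tau\in(0,1)$. With probability at least $1-(10/\tau)e^{-\tau^2n/18}$,*
$$\big|d(g,K/t)-\sqrt{n-\delta_K(t)}\big|\le\tau\sqrt n\quad\text{for all }t>0. \tag{4}$$

*Proof.* We may assume $\tau\sqrt n\ge3$. Both terms in (4) are continuous and nondecreasing in $t$. Extend them to $[0,\infty]$ by taking limits. The first is 1-Lipschitz in $g$. The second is its $L^2$ norm, and so lies within $1$ of its mean.

Choose at most $5/\tau$ points of $[0,\infty]$, including both ends, so that the second term increases by at most $\tau\sqrt n/3$ between neighbors. At each point the deviation exceeds $2\tau\sqrt n/3$ with probability at most $2e^{-\tau^2n/18}$. Monotonicity gives (4) between the points. □

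**Lemma 2.6.** *For each $\tau\in(0,1)$ there is $c>0$ with the following property. Let $N\le cn$, and let $X_1\subset\dots\subset X_N$ be random subspaces of fixed dimensions at most $2N$. Suppose that $h_1,\dots,h_N$ are revealed in order, that $X_i$ is determined by the past before $h_i$, and that $h_i$ is standard Gaussian in $X_i^\perp$ given that past.*

*Then, with probability at least $1-c^{-1}e^{-cn}$, the singular values of $n^{-1/2}[h_1,\dots,h_N]$ lie in $[1-\tau,1+\tau]$ and the span of the $h_i$ is $\tau$-typical for $K$.*

*Proof.* It suffices to treat small $\tau$ and to obtain the conclusions with $O(\tau)$ in place of $\tau$. Choose successively orthonormal vectors $f_l$ whose initial segments span the $X_i$. With new independent standard Gaussian variables $\xi_{li}$, the vectors
$$h_i+\sum_{l\le\dim X_i}\xi_{li}f_l$$
are the columns of a standard Gaussian matrix $\Gamma$.

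The difference $\Gamma-[h_1,\dots,h_N]$ has the norm of a $2N\times N$ Gaussian matrix with a fixed set of entries replaced by zero. By Jensen's inequality the mean of this norm is at most $3\sqrt N$. So, for small $c$ and outside an event of exponentially small probability, this norm is at most $\tau\sqrt n$ and the singular values of $\Gamma$ lie within $\tau\sqrt n$ of $\sqrt n$.

Apply Lemma 2.5 to $\Gamma v$ for each $v$ in a $\tau$-net of the unit sphere of $\mathbb R^N$ with at most $(3/\tau)^N$ points. For small $c$, the total failure probability is again exponentially small.

If $b\ne0$ lies in the span of the $h_i$ and $t=\|b\|/\sqrt n$, then $b/t$ is within $O(\tau)\sqrt n$ of one of these vectors $\Gamma v$. Since $d(b,K)=t\,d(b/t,K/t)$, typicality follows. □

**Lemma 2.7.** *Let $E$ be $\tau$-typical for $K$, let $t\ge0$, and put $\alpha=\delta_K(t)/n+\tau$. For $b\in E$ and $w\in\mathbb R^n$,*
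$$d(b,K)^2\ge(1-\alpha)\|b\|^2-nt^2,\qquad \|P_Ew\|\le\sqrt\alpha\,(\|w\|+t\sqrt n)+d(w,K).$$

*Proof.* The first inequality is trivial if $\|b\|\le t\sqrt n$. Otherwise it follows from the monotonicity of $\delta_K$.

Put $e=P_Kw$ and $b=P_Ee/\alpha$. Since $\|b-e\|\ge d(b,K)$, the first inequality gives $\|P_Ee\|^2\le\alpha(\|e\|^2+nt^2)$. Now use $\|e\|\le\|w\|$. □

The next lemma is the main tool.

**Lemma 2.8.** *Fix $B\ge1$, and let $\theta>0$ be small in terms of $B$. Let $E$ be $\theta^4$-typical for $K$, and let $t>0$ satisfy*
$$\delta_K(\theta^2t)-\delta_K(t)\le\theta^4n.$$
*Put $c=\delta_K(t)/n$, $s=t\sqrt n$ and $D=P_K-cI$. Let $w,\xi\in\mathbb R^n$ and $a\in E$ have norms at most $B\theta s$. Then, up to additive errors $O_B(\theta^{3/2}s)$,*
$$\|P_EDw\|\le\sqrt{c(1-c)}\,\|P_{E^\perp}w\|,\qquad \|Dw\|\le\sqrt{c(1-c)}\,\|w\|+\|P_{E^\perp}w\|, \tag{5}$$
$$\|P_EP_K(a+\xi)-ca\|\le\sqrt c\,\|\xi\|,\qquad \|P_K(a+\xi)\|\le\sqrt c\,\|a\|+\|\xi\|. \tag{6}$$
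*The inequalities (6) also hold with $I-P_K$ and $1-c$ in place of $P_K$ and $c$.*

*Proof.* Rescale so that $s=1$. Put $J=2P_K-I$ and $\mu=2c-1$. Then $D=\frac12(J-\mu I)$ is 1-Lipschitz. On $E$ consider
$$\phi(b)=\tfrac12d(b,K)^2-\tfrac{1-c}2\|b\|^2,\qquad\nabla\phi(b)=-P_EDb .$$
We have $|\phi(b)|\le\theta^4$ for $\|b\|\le1$. This follows from the hypotheses when $\|b\|\ge\theta^2$ and is immediate otherwise. For $\|b\|\le\frac12$, a step of length $\theta^2$ along the gradient gives $\theta^2\|\nabla\phi(b)\|-\theta^4/2\le2\theta^4$. Thus
$$\|P_EDb\|\le3\theta^2\qquad(b\in E,\ \|b\|\le\tfrac12). \tag{7}$$

Let $z=2P_EDw$ and $\zeta=\|P_{E^\perp}w\|$. For $h\in E$ with $\|h\|\le\frac14$, compare $Jw$ with $J(P_Ew+h)$. Nonexpansiveness and (7) give
$$\|z-\mu h\|\le\sqrt{\zeta^2+\|h\|^2}+6\theta^2 .$$
Taking $h$ parallel to $z$, with the appropriate sign, we obtain
$$\|z\|\le\min_{0\le r\le1/4}\Big(\sqrt{\zeta^2+r^2}-|\mu|r\Big)+6\theta^2 .$$
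The function in parentheses is convex, and its infimum over all $r\ge0$ is $\sqrt{1-\mu^2}\,\zeta=2\sqrt{c(1-c)}\,\zeta$. If this value is not attained in $[0,\frac14]$, the derivative at $r=\frac14$ is nonpositive. Then $|\mu|\ge r/\sqrt{\zeta^2+r^2}$ at that point, and the value there is at most $4\zeta^2=O_B(\theta^2)$. This proves the first inequality in (5).

For $b\in E$ with $\|b\|=O_B(\theta)$, firm nonexpansiveness and (7) give
$$\|P_Kb\|^2\le\langle P_Kb,b\rangle=c\|b\|^2+O_B(\theta^3).$$
Consequently $\|Db\|^2\le c(1-c)\|b\|^2+O_B(\theta^3)$. As $D$ and $P_K$ are 1-Lipschitz, the second inequalities in (5) and (6) follow.

Finally, $P_EP_K(a+\xi)-ca=P_ED(a+\xi)+cP_E\xi$. By (5), used with $2B$, its norm is at most
$$\sqrt{c(1-c)}\,\|P_{E^\perp}\xi\|+c\|P_E\xi\|\le\sqrt c\,\|\xi\|,$$
up to the stated error. Replacing $(P_K,c)$ by $(I-P_K,1-c)$ only changes the sign of $D$, so the same argument proves the last assertion. □

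## 3. Convergence results

We work under the following conditions. Only the first is needed for convergence.

**Condition 3.1.** *The operators $S$ on $\mathbb R^n$ and $T$ on $\mathbb R^m$ are $\beta$-demicontractive and $\kappa$-regular, with $\beta,\kappa$ known. For $C=\operatorname{Fix}(S)$ and $Q=\operatorname{Fix}(T)$, the set $\Omega$ is nonempty.*

**Condition 3.2.** *The matrix $A$ follows one of two models:*

- *(H) $m\le n$, and $A$ consists of the first $m$ rows of a Haar orthogonal matrix $\Theta$;*
- *(G) the entries of $A$ are independent $N(0,1/m)$ variables.*

*There are a deterministic point $x^*$ and deterministic Borel maps $S_0,T_0$ fixing $0$ such that*
$$S(x^*+w)=x^*+S_0w,\qquad T(Ax^*+y)=Ax^*+T_0y .$$

Thus $K_1=C-x^*$ and $K_2=Q-Ax^*$ do not depend on $A$. Orthonormalizing the rows of a Gaussian matrix gives model (H).

**Condition 3.3.** *For some $\varepsilon\in(0,\frac16)$ and $t_*\ge0$, the numbers $\delta_i=\delta_{K_i}(t_*)$ and the dimensions satisfy*
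$$\delta_1+\delta_2\le(1-6\varepsilon)m,\qquad \varepsilon\le m/n\le1/\varepsilon .$$

The case $t_*=0$ is exact recovery. Positive $t_*$ allows noise. Put
$$r(x)=\big(\|x-Sx\|^2+\|Ax-TAx\|^2\big)^{1/2},\qquad \Delta=\{(a,b):a,b\ge0,\ a+b\le(1-6\varepsilon)m\}.$$
The first algorithm is designed for model (H) and requires $m\le n$.

**Algorithm 3.4.**

**Initialization:** Choose $\varepsilon\in(0,\frac16)$, $\theta\in(0,1)$ and a deterministic $x_0$. If $r(x_0)=0$, put $x_k=x_0$ for all $k$. Otherwise draw independent standard Gaussian vectors $g_1\in\mathbb R^n$ and $g_2\in\mathbb R^m$, and set
$$\rho=\rho_H,\qquad v_0=0\in\mathbb R^m,\qquad\vartheta_0=\theta^2,\qquad R_0=r(x_0)/\theta^2 .$$

**Step 1.** Compute $Ax_k$. If $r(x_k)+\|v_k\|\le\vartheta_kR_k$, go to Step 3. Otherwise go to Step 2.

**Step 2 (safe step).** With $e_k=(I-S)x_k+A^*(I-T)Ax_k$, put
$$x_{k+1}=x_k-\frac{(1-\beta)\,r(x_k)^2}{2\|e_k\|^2}\,e_k,$$
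or $x_{k+1}=x_k$ if $r(x_k)=0$. Set $v_{k+1}=0$, $R_{k+1}=R_k$ and $\vartheta_{k+1}=\theta^2$. Increase $k$ and return to Step 1.

**Step 3 (dimension estimates).** Put $t_k=R_k/\sqrt m$. Let $\tilde P_C,\tilde P_Q$ denote exact projections, or projections computed within $\theta^2R_k$ by Lemma 2.2. Let $(a_k,b_k)$ be the point of $\Delta$ nearest to
$$\Big(n-t_k^{-2}\|(I-\tilde P_C)(x_k+t_kg_1)\|^2,\ \ m-t_k^{-2}\|(I-\tilde P_Q)(Ax_k+t_kg_2)\|^2\Big).$$

**Step 4 (fast step).** Compute
$$y_k=x_k-\frac n{m-b_k}A^*(I-\tilde P_Q)Ax_k,\qquad x_{k+1}=y_k-\frac n{n-a_k}(I-\tilde P_C)y_k,\qquad v_{k+1}=0. \tag{8}$$
Set $R_{k+1}=(\rho(a_k,b_k)+\varepsilon)R_k$ and $\vartheta_{k+1}=\theta$. Increase $k$ and return to Step 1.

The second algorithm is designed for model (G). Here $v_k$ carries the momentum.

**Algorithm 3.5.** Proceed as in Algorithm 3.4, with $\rho=\rho_G$ and with (8) replaced by
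$$u_k=\frac m{m-b_k}(I-\tilde P_Q)(Ax_k+v_k),\qquad x_{k+1}=\tilde P_C(x_k-A^*u_k),\qquad v_{k+1}=\frac{a_k}m\,u_k. \tag{9}$$

Each iteration of either algorithm uses one product with $A$ and one with $A^*$. The safe step is of the type used in [27, 28]. Step 3 is related to the random divergence estimate in [19], but it probes at a scale much larger than the current error.

On $\Delta$, the function $\rho$ is nondecreasing in each argument and $\rho^2\le1-6\varepsilon$. Hence $\rho\le1-3\varepsilon$, and at every fast step
$$\varepsilon R_k\le R_{k+1}\le(1-2\varepsilon)R_k. \tag{10}$$

**Theorem 3.6.** *Under Condition 3.1, Algorithm 3.5, and Algorithm 3.4 if $m\le n$, converge to a point of $\Omega$. This holds for every matrix $A$ and all $g_1,g_2$.*

*Proof.* Let $z\in\Omega$. By (3), $\langle e_k,x_k-z\rangle\ge\frac{1-\beta}2r(x_k)^2$. Also $\|e_k\|^2\le(1+\|A\|^2)r(x_k)^2$. So a safe step is well defined and satisfies
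$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\frac{(1-\beta)^2}{4(1+\|A\|^2)}\,r(x_k)^2. \tag{11}$$
At a fast step, $d(x_k,C)$, $d(Ax_k,Q)$ and $\|v_k\|$ are at most $\kappa\theta R_k$. The coefficients in (8) and (9) are bounded on $\Delta$. Therefore
$$\|x_{k+1}-x_k\|+\|v_{k+1}\|\le M_1\theta R_k, \tag{12}$$
where $M_1$ depends only on $\varepsilon$, $\kappa$ and upper bounds for $n/m$ and $\|A\|$.

By (10), the fast steps have finite total length. Hence $\|x_k-z\|$ converges for every $z\in\Omega$. Now (11) for safe steps, and (10) together with the test in Step 1 for fast steps, give $r(x_k)\to0$. By regularity, any cluster point lies in $\Omega$. Taking it as $z$ completes the proof. □

**Theorem 3.7.** *Assume Conditions 3.1–3.3. Use Algorithm 3.4 in model (H) and Algorithm 3.5 in model (G), with the $\varepsilon$ of Condition 3.3. There is $\theta_0=\theta_0(\varepsilon,\beta,\kappa)>0$ such that, for $\theta\le\theta_0$, the following holds with constants $c_*,M>0$ depending only on $\varepsilon,\beta,\kappa,\theta$.*

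*With probability at least $1-Me^{-c_*m}$,*
$$\|x_k-x^*\|\le M\big(\rho(\delta_1,\delta_2)+2\varepsilon\big)^k\|x_0-x^*\|+Mt_*\sqrt m\qquad\text{for all }k\le c_*m, \tag{13}$$
*and each iteration needs at most $M$ evaluations of $S$ and $T$.*

*Proof.* Implied constants depend only on $\varepsilon,\beta,\kappa$, and $\theta$ is small in terms of these. Put
$$w_k=x_k-x^*,\qquad s_*=t_*\sqrt m,\qquad\tau=\theta^4,\qquad\nu=\sqrt{n/m},\qquad N=\lfloor c_*m\rfloor+1 .$$
By enlarging $M$ we may assume that $m$ is large. In model (H), put $\hat K_2=K_2\times\mathbb R^{n-m}$. Then $\delta_{\hat K_2}=\delta_{K_2}+n-m$ and $d(\Theta w,\hat K_2)=d(Aw,K_2)$.

**Claim 1.** *For small $c_*$, the following holds with the stated probability. We have $\|A\|=O(1)$ and $\|g_i\|=O(\sqrt m)$, and (4) holds for $(g_1,K_1)$ in $\mathbb R^n$ and for $(g_2,K_2)$ in $\mathbb R^m$. Moreover:*

*(H) There are orthogonal subspaces $E_1,E_2$ whose sum contains $w_k$ and the result of the product with $A^*$ in iteration $k$, for all $k<N$. The space $E_1$ is $\tau$-typical for $K_1$, and $\Theta E_2$ is $\tau$-typical for $\hat K_2$.*

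*(G) There are subspaces $V$ and $U$ containing, respectively, $w_k$ and the vector multiplied by $A^*$ in iteration $k$, for all $k<N$. There are linear isometries $G:U\to\mathbb R^n$ and $H:V\to\mathbb R^m$, with ranges $\tau$-typical for $K_1$ and $K_2$, such that*
$$Aw=Hw+\nu G^*w+O(\tau\|w\|),\qquad A^*u=\nu Gu+H^*u+O(\tau\|u\|)\qquad(w\in V,\ u\in U). \tag{14}$$

The first assertions follow from Lemmas 2.4 and 2.5. Now condition on $g_1,g_2$. By Condition 3.2, the errors $w_k$ depend on $A$ only through the products $Aw_j$ and the products with $A^*$. If a product below involves no new direction, we reveal an arbitrary new one, so that all dimensions are fixed.

In model (H), reveal $\Theta w_k$ for a product with $A$, and $\Theta^*(u,0)$ for a product $A^*u$. Each product adds one unit vector $f$ to the subspace $X$ on which $\Theta$ is known. For a product with $A$, the vector $\Theta f$ is uniform in $(\Theta X)^\perp$; let $E_2$ be the span of these $f$. For a product with $A^*$, the vector $f$ is uniform in $X^\perp$; let $E_1$ be the span of these. Multiply the uniform vectors by independent $\chi$-distributed lengths and apply Lemma 2.6.

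In model (G), build orthonormal bases $(p_j)$ of $V$ and $(q_i)$ of $U$ in the order of the products. Let $H_0p_j$ be the component of $Ap_j$ orthogonal to the earlier $q_i$. Let $G_0q_i$ be the component of $A^*q_i$ orthogonal to the earlier $p_j$. Then $\langle G_0q_i,p_j\rangle$ equals $\langle q_i,Ap_j\rangle$ if $q_i$ precedes $p_j$, and is zero otherwise. Hence $A=H_0+G_0^*$ on $V$. In the same way, $A^*=G_0+H_0^*$ on $U$.

By Lemma 2.4(ii), Lemma 2.6 applies to the vectors $\sqrt m\,H_0p_j$ and to the vectors $\sqrt m\,G_0q_i$. The isometric polar factors $H$ of $H_0$ and $G$ of $G_0/\nu$ then satisfy (14).

From now on we work on the event of Claim 1.

**Claim 2.** *For $k<N$, we have $r(x_k)=O(\|w_k\|)$ and $\|w_k\|=O(r(x_k)+s_*)$.*

The first bound follows from (3). In model (H), apply Lemma 2.7 with $t=t_*$ to the two components of $w_k\in E_1\oplus E_2$. This gives
$$\|w_k\|\le\Big(\frac{\delta_1+\delta_2+n-m}n+2\tau\Big)^{1/2}\|w_k\|+O(r(x_k)+s_*).$$
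The fraction is at most $1-6\varepsilon^2$, which proves the second bound.

In model (G), (14) and Lemma 2.7 give
$$\begin{aligned}d(Aw_k,K_2)&\ge d(Hw_k,K_2)-\nu\|G^*w_k\|-O(\tau\|w_k\|)\\&\ge\Big(\sqrt{1-\delta_2/m}-\sqrt{\delta_1/m}-O(\theta^2)\Big)\|w_k\|-\nu\,d(w_k,K_1)-O(s_*).\end{aligned}$$
The difference of the square roots is at least $3\varepsilon$, and the bound follows again.

Call $k<N$ *active* if $\theta^2R_k>s_*$. Since $R_k$ is nonincreasing, the active indices form an initial segment.

**Claim 3.** *If $k$ or $k-1$ is active, then $\|w_k\|=O(\theta R_k)$. If $k$ is active and fast, then*
$$|a_k-\delta_{K_1}(t_k)|+|b_k-\delta_{K_2}(t_k)|=O(\theta m), \tag{15}$$
$$\rho_k:=\rho(a_k,b_k)=\rho\big(\delta_{K_1}(t_k),\delta_{K_2}(t_k)\big)+O(\sqrt\theta)\le\rho(\delta_1,\delta_2)+\varepsilon. \tag{16}$$

At an active fast index, Claim 2 gives $\|w_k\|=O(\theta R_k)$. By (10) and (12), also $\|w_{k+1}\|=O(\theta R_{k+1})$. The first step is fast, and safe steps keep $R_k$ and do not increase $\|w_k\|$. This proves the first assertion.

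Consequently, at an active fast index,
$$t_k^{-1}\|(I-\tilde P_C)(x_k+t_kg_1)\|=d(g_1,K_1/t_k)+O(\theta\sqrt m),$$
and likewise for $Q$. Since $t_k\ge t_*$, the pair $(\delta_{K_1}(t_k),\delta_{K_2}(t_k))$ is dominated by $(\delta_1,\delta_2)$ and lies in $\Delta$. So (4) gives (15). Finally, $\rho^2$ is $O(1/m)$-Lipschitz on $\Delta$, which gives (16).

Call a fast index $k$ *flat* if
$$\delta_{K_i}(\theta^2t_k)-\delta_{K_i}(t_k)\le\theta^4\min\{m,n\}\qquad(i=1,2).$$
Define $\chi_k=\|P_{E_1}w_k\|$ in model (H), and $\chi_k=\|\nu G^*w_k+v_k\|$ in model (G).

**Claim 4.** *If $k$ is active, fast and flat, then*
$$\chi_{k+1}\le\rho_k\chi_k+O(\theta^{3/2}R_k),\qquad\|w_{k+1}\|\le\rho_k\|w_k\|+O(\chi_k)+O(\theta^{3/2}R_k). \tag{17}$$

All vectors below have norm $O(\theta R_k)$, so Lemma 2.8 applies. In the proof of this claim we omit additive errors $O(\theta^{3/2}R_k)$. By (15), we may then use exact projections and replace $(a_k,b_k)$ by $(\delta_{K_1}(t_k),\delta_{K_2}(t_k))$. Put $c_1=\delta_{K_1}(t_k)/n$.

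*Model (H).* Put $c_2=\delta_{\hat K_2}(t_k)/n$, $\eta_i=c_i/(1-c_i)=O(1)$ and $w'=y_k-x^*$. Then (8) reads
$$\Theta w'=\frac{(P_{\hat K_2}-c_2I)\Theta w_k}{1-c_2},\qquad w_{k+1}=\frac{(P_{K_1}-c_1I)w'}{1-c_1}.$$
Both $w_k$ and $w'$ lie in $E_1\oplus E_2$. Apply (5), first with $\Theta E_2$ and then with $E_1$:
$$\|P_{E_2}w'\|\le\sqrt{\eta_2}\,\chi_k,\qquad\|w'\|\le\sqrt{\eta_2}\,\|w_k\|+O(\chi_k),$$
$$\chi_{k+1}\le\sqrt{\eta_1}\,\|P_{E_2}w'\|,\qquad\|w_{k+1}\|\le\sqrt{\eta_1}\,\|w'\|+O(\|P_{E_2}w'\|).$$
By (16), $\sqrt{\eta_1\eta_2}=\rho_k+O(\sqrt\theta)$. This proves (17).

*Model (G).* Put $c_2=\delta_{K_2}(t_k)/m$, $\xi=\nu G^*w_k+v_k$ and $\zeta=w_k-H^*u_k\in V$. By (14), the step (9) reads
$$u_k=\frac{(I-P_{K_2})(Hw_k+\xi)}{1-c_2},\qquad w_{k+1}=P_{K_1}(-\nu Gu_k+\zeta),\qquad v_{k+1}=\nu^2c_1u_k .$$
Apply (6) to $I-P_{K_2}$ and the range of $H$:
$$\|\zeta\|=\|Hw_k-HH^*u_k\|\le\frac{\chi_k}{\sqrt{1-c_2}},\qquad\|u_k\|\le\frac{\|w_k\|}{\sqrt{1-c_2}}+O(\chi_k).$$
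Then apply (6) to $P_{K_1}$ and the range of $G$:
$$\chi_{k+1}=\nu\|GG^*w_{k+1}+c_1\nu Gu_k\|\le\nu\sqrt{c_1}\,\|\zeta\|,\qquad\|w_{k+1}\|\le\nu\sqrt{c_1}\,\|u_k\|+\|\zeta\|.$$
By (16), $\nu\sqrt{c_1/(1-c_2)}=\rho_k+O(\sqrt\theta)$. This proves (17).

**Claim 5.** *The number of active safe indices is at most $k_0=O(\theta^{-4}\log^2(1/\theta))$.*

By (10), each $t>0$ belongs to $O(\log(1/\theta))$ of the intervals $[\theta^2t_k,t_k]$ with $k$ fast. The functions $\delta_{K_1},\delta_{K_2}$ are monotone, with total variations at most $n$ and $m$. Hence only $O(\theta^{-4}\log(1/\theta))$ fast indices fail to be flat.

Consider a maximal run of consecutive active fast indices. At its first index, $v_k=0$ and $r(x_k)\le\theta^2R_k$. By Claim 2, $\|w_k\|+\chi_k=O(\theta^2R_k)$ there. As long as the indices are flat, divide (17) by $R_{k+1}=(\rho_k+\varepsilon)R_k$ to obtain
$$\frac{\chi_{k+1}}{R_{k+1}}\le\frac1{1+\varepsilon}\frac{\chi_k}{R_k}+O(\theta^{3/2}),\qquad\frac{\|w_{k+1}\|}{R_{k+1}}\le\frac1{1+\varepsilon}\frac{\|w_k\|}{R_k}+O\Big(\frac{\chi_k}{R_k}+\theta^{3/2}\Big).$$
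Both ratios therefore remain $O(\theta^{3/2})$, however long the run is. Thus
$$r(x_{k+1})+\|v_{k+1}\|=O(\|w_{k+1}\|+\chi_{k+1})=O(\theta^{3/2}R_{k+1})\le\theta R_{k+1},$$
and the next step is fast. So a fast run that is followed by a safe step must contain an index that is not flat.

Now consider a maximal run of active safe indices. Here $R_k$ is constant, and initially $\|w_k\|=O(\theta R_k)$. At each index after the first, $r(x_k)>\theta^2R_k>s_*$. Claim 2 and (11) show that $\|w_k\|$ then decreases by a fixed factor, while $\theta^2R_k=O(\|w_k\|)$. The run therefore has length $O(\log(1/\theta))$. This proves Claim 5.

**Conclusion.** Put $\bar\rho=\rho(\delta_1,\delta_2)+2\varepsilon\in[2\varepsilon,1-\varepsilon]$. For active $k$, (16) and Claim 5 give $R_k\le\bar\rho^{\,k-k_0}R_0$. Also $R_0=O(\theta^{-2}\|w_0\|)$. Claim 3 now yields (13) for these $k$.

Suppose that $j<N$ is the first inactive index, so that $R_j\le s_*/\theta^2$. Then $\|w_j\|=O(s_*/\theta)$, by Claim 3 if $j\ge1$ and by Claim 2 if $j=0$. By (10)–(12), every $k\ge j$ satisfies
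$$\|w_k\|\le\|w_j\|+O(\theta R_j)=O(s_*/\theta).$$
This proves (13) for the remaining indices.

Finally, each point projected in Steps 3 and 4 is within $O(R_k)$ of the relevant set. Lemma 2.2 therefore bounds the number of evaluations of $S$ and $T$. □

**Corollary 3.8.** *Assume Conditions 3.2 and 3.3 with $S=P_C$, $T=P_Q$ and $t_*=0$, and suppose that $K_1,K_2$ are cones. Iterate (8) in model (H), or (9) in model (G), from a deterministic $x_0$ and $v_0=0$. Use exact projections and $(a_k,b_k)=(\delta_1,\delta_2)$. Then (13) holds with probability at least $1-Me^{-c_*m}$, where $c_*,M$ depend only on $\varepsilon$.*

*Proof.* The preceding proof applies with these exact values of $(a_k,b_k)$. Every fast index is flat because the $\delta_{K_i}$ are constant. By the proof of Claim 5, no safe step occurs before time $N$. □

## 4. Optimality of the rates

**Theorem 4.1.** *Let $A$ follow model (H) or (G), and let $\rho=\rho_H(\delta_1,\delta_2)$ or $\rho_G(\delta_1,\delta_2)$ accordingly. Let $L\subset\mathbb R^n$ and $L'\subset\mathbb R^m$ be fixed subspaces of dimensions $\delta_1,\delta_2$, with $\delta_1+\delta_2<m$. Let $x^*$ be uniform on the unit sphere of $L$, independently of $A$, and put*
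$$C=L,\qquad Q=Ax^*+L'.$$
*Set $p=\min\{\delta_1,n-m+\delta_2\}$ in model (H) and $p=\delta_1$ in model (G).*

*Suppose that a randomized algorithm knows $C$ and $Q$ completely, and makes at most $k$ adaptive products with $A$ and $k$ with $A^*$, where $1\le k\le p/20$. Then its output $\hat x$ satisfies*
$$\mathbb E\,\|\hat x-x^*\|^{-2}\le c_0\,\frac{km}{m-\delta_1}\,e^{c_0k^2/p}\rho^{-2k}, \tag{18}$$
*where $c_0$ is an absolute constant.*

By Markov's inequality, $\mathbb P(\|\hat x-x^*\|\le\eta)$ is at most $\eta^2$ times the right side of (18). In particular, fix the ratios of $n,m,\delta_1,\delta_2$, with $p/m>0$, and let $m\to\infty$. Then no algorithm satisfies a bound of the form (13), with $t_*=0$, whose base is a fixed number smaller than $\rho$.

*Proof.* We first treat the case in which $Q$ is a point.

**Claim 1.** *Let $A=A_0\Theta$, where $A_0$ is a fixed $m\times n$ matrix and $\Theta$ is Haar. Let $d=\dim L\le m$, $p=\min\{d,n-m\}$ and $1\le k\le p/20$. An algorithm that is given $L$ and $Ax^*$, and makes at most $2k$ products with $A$ and $k$ with $A^*$, satisfies*
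$$\mathbb E\,\|\hat x-x^*\|^{-2}\le c_0\,\frac{kn}{n-d}\,e^{c_0k^2/p}\Big(\frac{m(n-d)}{d(n-m)}\Big)^k. \tag{19}$$

We may assume that the algorithm is deterministic. Fix a unit vector $x^\circ\in L$. Let $W$ be an independent Haar orthogonal map of $L$, extended by the identity on $L^\perp$. We may take
$$A=A_0\Theta W,\qquad x^*=W^*x^\circ .$$
We treat $\hat x$ as the input of one last product with $A$. Put $a=n-m-10k$ and $d'=d-10k$. Both are at least $p/2$.

We maintain a subspace $X=(X\cap L)\oplus(X\cap L^\perp)$ containing $x^\circ$, and a linear functional $\ell$ on $X$ with $\ell(x^\circ)=1$ that vanishes on $X\cap L^\perp$. We reveal only $\Theta$ on $X$ and $W^*$ on $V=L\cap\ker\ell$. Given this information, Lemma 2.4(iii) applies to $\Theta$ and $W$ independently. Each product will add one dimension to each summand of $X$.

Let $\omega\in X$ represent $\ell$. Let $z$ be the shortest vector in $\ker A_0$ such that $\langle z,\Theta x\rangle=\ell(x)$ for all $x\in X$. Its existence follows from the construction below. Put
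$$\Phi=\|z\|^2-\|\omega\|^2=\|P_{(\Theta X)^\perp}z\|^2 .$$
We use the same notation at intermediate stages. Expectations of updated quantities, marked by $+$, are conditional on what has been revealed.

*Extension.* Suppose that we add to $X$ an already determined unit vector $f\perp X$, with an already determined value $\ell(f)=\lambda$, and reveal $h=\Theta f$. Then $\|\omega\|^2$ increases by $\lambda^2$. Put $Z=\ker A_0\cap(\Theta X)^\perp$. By minimality, $z\perp Z$. The vector
$$z+(\lambda-\langle z,h\rangle)\frac{P_Zh}{\|P_Zh\|^2}$$
represents the extended functional, so
$$\Phi_+\le\Phi-\lambda^2+\frac{(\lambda-\langle z,h\rangle)^2}{\|P_Zh\|^2}.$$
The space $Z$ has codimension at most $m$ in $(\Theta X)^\perp$. Its dimension is at least $a+2$, since $\dim X\le6k+2$ before any extension. Write $h$ as a normalized Gaussian vector in $(\Theta X)^\perp$. The mixed term has mean zero, and the reciprocal of a $\chi^2_j$ variable has mean $1/(j-2)$. Hence
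$$\mathbb E\Phi_+\le(1+1/a)\Phi+m\lambda^2/a. \tag{20}$$
We start by extending $X=\{0\}$ with $f=x^\circ$ and $\lambda=1$. This reveals $Ax^*=A_0\Theta x^\circ$, and gives $\|\omega\|=1$ and $\mathbb E\Phi\le m/a$.

*A product $A^*u$.* Write $A_0^*u=\Theta x+\alpha y$, with $x\in X$ and a unit vector $y\perp\Theta X$. Put $\sigma=\langle z,y\rangle$. Then $\sigma^2\le\Phi$, and $\ell(x)+\alpha\sigma=0$ because $z\in\ker A_0$.

Reveal $f=\Theta^*y$, which is uniform in $X^\perp$, and add it to $X$ with $\ell(f)=\sigma$. This leaves $z$ unchanged and transfers $\sigma^2$ from $\Phi$ to $\|\omega\|^2$. Write $f=\cos\psi\,f_1+\sin\psi\,f_2$ with unit vectors $f_1\in L$ and $f_2\in L^\perp$. Extend by the vector $\sin\psi\,f_1-\cos\psi\,f_2$ with $\lambda=\sigma\tan\psi$.

Now $\ell(f_2)=0$, so $(X,\ell)$ again has the required form. Also $\Theta^*A_0^*u=x+\alpha f\in\ker\ell$. Revealing $W^*$ on the new $V$ therefore determines $A^*u$.

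We have $\mathbb E\tan^2\psi\le(n-d)/d'$. Put $\Lambda=m(n-d)/(ad')$, which is at least $1+1/a$. By (20),
$$\mathbb E\Phi_+\le(1+1/a)(\Phi-\sigma^2)+\Lambda\sigma^2\le\Lambda\Phi,\qquad\mathbb E\|\omega_+\|^2\le\|\omega\|^2+\frac n{d'}\Phi. \tag{21}$$

*A product $Av$.* Choose a unit vector $v_1\in L$ orthogonal to $W^*V$ such that $P_Lv\in W^*V+\mathbb Rv_1$. Reveal $Wv_1$. It is uniform in
$$L\cap V^\perp=\mathbb R\omega\oplus(L\cap X^\perp).$$
Write $Wv_1=\cos\psi\,\omega/\|\omega\|+\sin\psi\,f_1$ accordingly. Extend by $f_1$ with $\lambda=-\|\omega\|\cot\psi$. Then $\ell(Wv_1)=0$ and $\mathbb E\lambda^2\le\|\omega\|^2/d'$.

Next extend, with value $0$, by a unit vector of $L^\perp$ chosen so that $P_{L^\perp}v$ belongs to the new $X$. Now $Wv\in\ker\ell$, and $Av$ is determined. By (20),
$$\mathbb E\Phi_+\le(1+1/a)^2\Big(\Phi+\frac m{ad'}\|\omega\|^2\Big),\qquad\mathbb E\|\omega_+\|^2\le(1+1/d')\|\omega\|^2. \tag{22}$$

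*The potential.* Put
$$\Psi=\|\omega\|^2+\frac{akn}{m(n-d)}\,\Phi .$$
Initially $\mathbb E\Psi\le1+kn/(n-d)$. By (21), a product with $A^*$ multiplies $\Psi$ in conditional mean by at most $\Lambda(1+1/k)$. By (22), the factor for a product with $A$ is at most
$$(1+1/a)^2\Big(1+\frac1{d'}+\frac{kn}{(n-d)d'}\Big)=1+O(k/p).$$
These factors are at least $1$, and $\Psi$ divided by the product of the factors used so far is a supermartingale. Moreover,
$$\Lambda=\frac{m(n-d)}{d(n-m)}\,e^{O(k/p)}.$$
Hence the final value of $\mathbb E\|\omega\|^2$ is bounded by the right side of (19). At the end $W\hat x\in\ker\ell$, so
$$1=\langle\omega,x^\circ-W\hat x\rangle\le\|\omega\|\,\|x^*-\hat x\|.$$
This proves Claim 1.

By rotation invariance, we may now assume that $L'$ is spanned by the last $\delta_2$ coordinate vectors. Let $A'$ consist of the first $m'=m-\delta_2$ rows of $A$. Knowing $Q$ is equivalent to knowing $A'x^*$.

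**Claim 2.** *The theorem holds in model (G).*

The other rows of $A$ are independent of $(A',x^*)$, so the algorithm can generate them itself. Append independent Gaussian columns to $A'$ to obtain an $m'\times n'$ matrix, and regard the algorithm as one for this larger matrix. The larger matrix has the law of $A_0\Theta$ with independent Gaussian $A_0$ and Haar $\Theta$. Apply Claim 1 conditionally on $A_0$, with $(m',n')$ in place of $(m,n)$, and let $n'\to\infty$.

**Claim 3.** *The theorem holds in model (H).*

Let $B$ consist of the last $n-m'$ rows of the Haar matrix. Given $(A',x^*)$, it vanishes on $(\ker A')^\perp$ and is a uniform isometry from $\ker A'$ onto $\mathbb R^{n-m'}$. Also
$$\langle Bv,Bv'\rangle=\langle v,v'\rangle-\langle A'v,A'v'\rangle. \tag{23}$$
We simulate products with the whole Haar matrix, keeping a list of vectors $v_i$ for which $A'v_i$ and $Bv_i$ are known.

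For a forward product at $v$, query $A'v$. By (23), this determines the projection of $Bv$ onto the span of the $Bv_i$ and the length of its remaining component. Draw the direction of that component uniformly, and add $v$ to the list.

For a transposed product at $(y',y)$, first suppose that $y$ is outside the span of the $Bv_i$. Draw a standard Gaussian $g\in\mathbb R^n$ and query $A'g$. Define $Bg$ by (23), with its new component pointing along the new component of $y$, and add $g$ to the list. This gives the correct conditional law, since the component of $P_{\ker A'}g$ orthogonal to the vectors $P_{\ker A'}v_i$ has a uniform direction.

In either case we now have $y=Bv$ for a known $v$ in the span of the list. The required answer is
$$A'^*y'+B^*Bv=v+A'^*(y'-A'v),$$
which costs one product with $A'^*$.

The simulation uses at most $2k$ products with $A'$ and $k$ with $A'^*$. Claim 1, with $m'$ in place of $m$, gives (18), because $n/(n-\delta_1)\le m/(m-\delta_1)$. □

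## 5. An application to signal processing

Consider the observations
$$y=Ax^*+e^*+z^* .$$
Here $x^*$ has $s$ nonzero entries, $e^*$ has $s'$ nonzero entries of arbitrary size, and $\|z^*\|\le\eta$. All three vectors are deterministic. As in [26], we assume that the relevant $\ell_1$ norms are known. Take $S=P_C$ and $T=P_Q$, where
$$C=\{x:\|x\|_1\le\|x^*\|_1\},\qquad Q=\{y-e-z:\|e\|_1\le\|e^*\|_1,\ \|z\|\le\eta\}.$$
By [1, Proposition 4.5], the tangent cone of the $\ell_1$ ball at a boundary point of $\mathbb R^n$ with $s$ nonzero entries has statistical dimension at most $n\psi(s/n)$, where
$$\psi(q)=\inf_{\lambda\ge0}\big\{q(1+\lambda^2)+(1-q)\,\mathbb E(|\gamma|-\lambda)_+^2\big\},\qquad\gamma\sim N(0,1).$$

**Corollary 5.1.** *Let $A$ follow model (H) or (G), with $\varepsilon\le m/n\le1/\varepsilon$. Put $a=n\psi(s/n)$ and $b=m\psi(s'/m)+\varepsilon m$, and assume $a+b\le(1-6\varepsilon)m$. For small $\theta$, there are $c_*,M>0$ depending only on $\varepsilon,\theta$ such that, with probability at least $1-Me^{-c_*m}$, the corresponding algorithm satisfies*
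$$\|x_k-x^*\|\le M\big(\rho(a,b)+2\varepsilon\big)^k\|x_0-x^*\|+M\eta\qquad(k\le c_*m).$$

*Proof.* We have $\delta_{K_1}\le a$. The set $K_2$ lies within distance $2\eta$ of a cone of statistical dimension at most $m\psi(s'/m)$. Hence
$$\delta_{K_2}(t)\le m\psi(s'/m)+4\eta\sqrt m/t .$$
Apply Theorem 3.7 with $t_*=4\eta/(\varepsilon\sqrt m)$. □

**Remark 5.2.** The experiments in [26] have $m=n/2$ and $s=n/16$. Taking $\lambda=1.3$ gives $\psi(1/16)<0.24$. For exact data with these ratios, in large dimension, Algorithm 3.4 therefore has rate at most $0.57$ when $\varepsilon$ and $\theta$ are small.

The two methods of [26] cannot converge linearly to a nonzero $x^*$. They pull toward the origin with weights $\lambda_k$ such that $\sum\lambda_k=\infty$. The identities in [26, (18) and (43)], together with the bounds preceding them, show that their errors $d_k$ satisfy $\lambda_k\|x^*\|\le d_k+d_{k+1}+o(\lambda_k)$. So these errors are not summable.

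## 6. Conclusions

For Gaussian matrices and random orthonormal rows with $m$ comparable to $n$, the minimax linear rate above the recovery threshold is given by (2). Arbitrary convex sets can be handled at the rate of subspaces of the same statistical dimensions. The step sizes and momentum that attain this rate are ratios of dimensions, and they can be estimated without further products with $A$.

The rate theorem is finite-dimensional and covers a number of iterations proportional to $m$. For exact data the relative error is exponentially small by then, and Theorem 3.6 ensures convergence afterwards. The constants are large, and we make no claim about numerical performance in moderate dimension. The case $m=o(n)$ and other random matrix models are not treated here.

## References

[1] D. Amelunxen, M. Lotz, M.B. McCoy, J.A. Tropp, *Living on the edge: phase transitions in convex programs with random data*, Inf. Inference **3** (2014), 224–294.

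[2] M. Bayati, A. Montanari, *The dynamics of message passing on dense graphs, with applications to compressed sensing*, IEEE Trans. Inform. Theory **57** (2011), 764–785.

[3] R. Berthier, A. Montanari, P.-M. Nguyen, *State evolution for approximate message passing with non-separable functions*, Inf. Inference **9** (2020), 33–79. (For vector AMP, see [14].)

[4] O.A. Boikanyo, *A strongly convergent algorithm for the split common fixed point problem*, Appl. Math. Comput. **265** (2015), 844–853.

[5] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Comm. Math. Phys. **325** (2014), 333–366.

[6] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Problems **18** (2002), 441–453.

[7] M. Celentano, A. Montanari, Y. Wu, *The estimation error of general first order methods*, Proc. Conference on Learning Theory, 2020.

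[8] Y. Censor, A. Segal, *The split common fixed point problem for directed operators*, J. Convex Anal. **16** (2009), 587–600.

[9] H. Cui, F. Wang, *Iterative methods for the split common fixed point problem in Hilbert spaces*, Fixed Point Theory Appl. (2014).

[10] K.R. Davidson, S.J. Szarek, *Local operator theory, random matrices and Banach spaces*, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, 317–366.

[11] M. Dereziński, E.N. Epperly, R.A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842 (2026).

[12] D.L. Donoho, A. Maleki, A. Montanari, *Message-passing algorithms for compressed sensing*, Proc. Natl. Acad. Sci. USA **106** (2009), 18914–18919.

[13] M. Fält, P. Giselsson, *Optimal convergence rates for generalized alternating projections*, Proc. IEEE Conference on Decision and Control, 2017.

[14] A.K. Fletcher, P. Pandit, S. Rangan, S. Sarkar, P. Schniter, *Plug-in estimation in high-dimensional linear inverse problems: a rigorous analysis*, Advances in Neural Information Processing Systems **31**, 2018.

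[15] R. Foygel, L. Mackey, *Corrupted sensing: novel guarantees for separating structured signals*, IEEE Trans. Inform. Theory **60** (2014), 1223–1247.

[16] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.

[17] G. Li, Y. Wei, *A non-asymptotic distributional theory of approximate message passing for sparse and robust regression*, arXiv:2401.03923 (2024).

[18] J. Ma, L. Ping, *Orthogonal AMP*, IEEE Access **5** (2017), 2020–2033.

[19] C.A. Metzler, A. Maleki, R.G. Baraniuk, *From denoising to compressed sensing*, IEEE Trans. Inform. Theory **62** (2016), 5117–5144.

[20] A. Moudafi, *The split common fixed-point problem for demicontractive mappings*, Inverse Problems **26** (2010), 055007.

[21] S. Oymak, B. Hassibi, *Sharp MSE bounds for proximal denoising*, Found. Comput. Math. **16** (2016), 965–1029.

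[22] S. Oymak, B. Recht, M. Soltanolkotabi, *Sharp time–data tradeoffs for linear inverse problems*, IEEE Trans. Inform. Theory **64** (2018), 4129–4158.

[23] S. Rangan, *Generalized approximate message passing for estimation with random linear mixing*, Proc. IEEE International Symposium on Information Theory, 2011.

[24] S. Rangan, P. Schniter, A.K. Fletcher, *Vector approximate message passing*, IEEE Trans. Inform. Theory **65** (2019), 6664–6684.

[25] C. Rush, R. Venkataramanan, *Finite sample analysis of approximate message passing algorithms*, IEEE Trans. Inform. Theory **64** (2018), 7264–7286.

[26] D.V. Thong, V.T. Dung, P.T.H. Tham, N.H. Duong, *Two strongly convergent algorithms with momentum for the split common fixed point problems without prior knowledge of operator norms and an application to signal processing*, Filomat **39**:33 (2025), 11765–11785.

[27] F. Wang, *A new iterative method for the split common fixed point problem in Hilbert spaces*, Optimization **66** (2017), 407–415.

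[28] Y. Yao, Y.-C. Liou, M. Postolache, *Self-adaptive algorithms for the split problem of the demicontractive operators*, Optimization **67** (2018), 1309–1319.
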